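# The exact length of the consistency test for P-time event graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of a P-time event graph with $n$ transitions and at most one initial token per place can be tested by iterating a max-plus matrix recursion. Zorzenon and Raisch proved that, for consistent nets, the iteration becomes stationary within $n^2$ steps. We determine the worst case exactly for every $n\ge2$. It is $\lfloor (n+1)^2/4\rfloor$, except that it is smaller by one for $n=6$ and by two for $n=10,14,18,\dots$ The upper bound holds for all $\mathbb N$-periodic graphs without $\infty$-weight paths, with arbitrary real weights. It is attained by nets whose finite time bounds all belong to $\{0,2,3\}$. For such consistent nets with loose initial conditions, the same number is the worst-case look-ahead needed to certify that an initial state can be continued forever.

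**Keywords:** Precedence graphs, periodic graphs, P-time event graphs, max-plus algebra, one-counter systems

## 1 Introduction

In a production line with time windows, a decision that looks harmless can make a violation unavoidable many cycles later. When the operations repeat cyclically, the line can be modeled by a P-time event graph (P-TEG). The P-TEG is called consistent if it can run forever without violating a window.

The goal of this paper is to find how many cycles must be inspected before such delayed effects can be ruled out. This number determines when an iterative consistency test may stop. It also determines how far a scheduler has to look ahead before committing to a state.

### 1.1 Literature review

Declerck [1] associated with each P-TEG a sequence of matrices $\Pi(0),\Pi(1),\dots$, in which $\Pi(h)$ collects the constraints imposed on the current cycle by the next $h$ cycles. For loose initial conditions, Lee and Park [2] and Munier Kordon [3] characterized consistency in a different way, through periodic trajectories.

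Zorzenon and Raisch [4, 5] reformulated the problem in terms of $\mathbb N$-periodic graphs. In [5], they showed that Declerck's sequence is constant from $h=n^2$ on whenever the graph has no $\infty$-weight path. This gives an $O(n^5)$ test for both loose and strict initial conditions. Their proof records, for each level, the two nodes at which a path crosses that level upwards and downwards. There are only $n^2$ such pairs.

For graphs without weights, the question becomes how large the counter of a one-counter system must grow in order to reach a given state. Etessami, Wojtczak and Yannakakis [6] proved the bound $n^2$ in that setting. Examples made of two circuits with coprime lengths [6, 7] require about $n^2/4$; see [8, Example 2.5]. To our knowledge, this gap of a factor four has remained open even without weights.

For powers of a single matrix, sharp results of this kind go back to Wielandt [9], and max-plus versions are studied in [10]. They concern paths of a prescribed length and involve no counter that has to stay nonnegative.

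### 1.2 Our contributions

For $n\ge2$, let $B=\lfloor (n+1)^2/4\rfloor$ and

$$
K(n)=\begin{cases}
B-1 & \text{if } n=6,\\
B-2 & \text{if } n\ge10 \text{ and } n\equiv2 \pmod 4,\\
B & \text{otherwise.}
\end{cases}
$$

Thus $K(2),\dots,K(12)$ are $2,4,6,9,11,16,20,25,28,36,42$.

We prove that the bound $n^2$ of [5] can be replaced by $K(n)$, and by no smaller number (Theorem 1 in Section 2). The extremal graphs are built in Section 3. They start from the two coprime circuits of [6, 7] and add a weighted detour that contributes the linear term.

The upper bound is proved in Section 4. The idea is that a circuit used on the way up could be postponed, lowering the path, if the way down met one of its nodes at a suitable level. The two directions must therefore, essentially, divide the $n$ nodes between them. Relocating circuits and deleting them modulo a circuit length are established techniques [4, 8, 10, 11]. Here they have to be carried out without raising the path or letting it become negative.

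In Section 5, we obtain the exact stopping rule and look-ahead for P-TEGs with at most one initial token per place. Section 6 gives a consequence for one-counter systems.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $[\![a,b]\!]=\{a,a+1,\dots,b\}$. Matrix operations are those of the max-plus algebra, with $A^+=A\oplus A^2\oplus\cdots$ and $A^*=E\oplus A^+$, where $E$ is the identity. Operations on scalars are the standard ones.

## 2 $\mathbb N$-periodic graphs

### 2.1 Definitions

Let $L,C,R$ be $n\times n$ matrices over $\mathbb R\cup\{-\infty\}$. The *static graph* $\mathcal G$ has nodes $[\![1,n]\!]$. It has an arc $(i,s,j)$ from $i$ to $j$, with *shift* $s=-1,0,+1$ and weight $L_{ji},C_{ji},R_{ji}$ respectively, whenever that entry is finite.

The *$\mathbb N$-periodic graph* $\mathcal G_{\mathbb N}$ has nodes $(i,k)$ with $k\in\mathbb N$. Each arc $(i,s,j)$ induces arcs of the same weight from $(i,k)$ to $(j,k+s)$, for $k,k+s\in\mathbb N$. We say that $\mathcal G_{\mathbb N}$ has an *$\infty$-weight path* if the weights of the paths between some two fixed nodes are unbounded above.

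Paths and circuits may repeat nodes and arcs. The *level* of a path in $\mathcal G$ after $x$ steps is the sum of its first $x$ shifts.

**Definition 1 (Excursion).** An *excursion* is a nonempty path whose levels are nonnegative and whose final level is $0$. Its *height* is its largest level.

Excursions from $i$ to $j$ correspond to nonempty paths from $(i,1)$ to $(j,1)$ in $\mathcal G_{\mathbb N}$. Let $\Pi(h)_{ji}$ be the supremal weight of those with height at most $h$. By [5, Lemma 5], these matrices form Declerck's sequence:

$$
\Pi(0)=C^+,\qquad \Pi(h+1)=(L\,\Pi(h)^*R\oplus C)^+ .
$$

In particular, the sequence is constant as soon as two consecutive terms agree.

### 2.2 The height of optimal excursions

**Theorem 1.** *Let $n\ge2$.*

1. *Let $\mathcal G$ have $n$ nodes, and suppose that $\mathcal G_{\mathbb N}$ has no $\infty$-weight path. For every excursion there is one with the same end nodes, at least the same weight, and height at most $K(n)$. Hence $\Pi(h)=\Pi(K(n))$ for all $h\ge K(n)$.*
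2. *There is such a graph, with weights in $\{0,-1\}$, for which $\Pi(K(n)-1)$ and $\Pi(K(n))$ differ in an off-diagonal entry.*

## 3 Graphs with slow convergence

Let $p\ge2$, and let $\mathcal D$ be a digraph with $q$ nodes. Suppose that $\mathcal D$ has a path of length $\ell$ from $u$ to $u'$, but no shorter one whose length is congruent to $\ell$ modulo $p$. Build a static graph on the nodes of $\mathcal D$ and the residues $0,\dots,p-1$ modulo $p$, with the following arcs:

- $(i,+1,i+1)$ for every residue $i$;
- $(i,-1,i-1)$ for $i\in[\![1,p-1]\!]$;
- all arcs of $\mathcal D$, with shift $-1$;
- an *entry* arc $(\ell+2,-1,u)$ and an *exit* arc $(u',-1,p-1)$.

The entry arc has weight $-1$ and all other arcs have weight $0$. Since no weight is positive, there is no $\infty$-weight path.

**Lemma 1.** *The largest weight of an excursion from node $1$ to node $0$ is $-1$. The least height at which it is attained is $p+\ell+1$.*

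*Proof.* Along the first two kinds of arcs, the level minus the node is constant modulo $p$. This quantity is $-1$ at the start and $0$ at the end. The excursion must therefore use the entry arc, and it has weight $-1$ exactly when it does so once.

In that case it takes the entry arc from a level $k\equiv\ell+1$. It follows $\ell'$ arcs of $\mathcal D$ and arrives at node $p-1$ at a level $k'=k-\ell'-2\equiv p-1$. Hence $\ell'\equiv\ell$, so $\ell'\ge\ell$. Also $k'\ge p-1$, because $k'$ is nonnegative. This gives $k\ge p+\ell+1$.

For equality, climb $p+\ell+1$ arcs, cross $\mathcal D$ with $\ell'=\ell$, and descend from node $p-1$ to node $0$. ∎

*Proof of Theorem 1(2).* Let $\mathcal D$ be an elementary circuit of length $q$ coprime to $p$, and let $u'$ be the predecessor of $u$. We can take $\ell=pq-1$, and the height in Lemma 1 is $p(q+1)$. It equals $K(n)$ for the following choices.

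| $n$ | $p$ | $q$ |
|---|---|---|
| $2w+1$, $w\ge1$ | $w+1$ | $w$ |
| $2w$, $w$ even | $w+1$ | $w-1$ |
| $2w$, $w\ge5$ odd | $w+2$ | $w-2$ |

For $n=6$, take $p=3$, and let $\mathcal D$ consist of the circuit $u\to y\to z\to u$ and the arc $z\to y$. The paths from $u$ to $u'=u$ have lengths $0,3,5,6,7,\dots$ We can take $\ell=7$, which gives height $11$.

For $n=2$, take the arcs $(1,+1,1)$, $(2,+1,1)$, $(1,-1,2)$, $(2,-1,1)$, all of weight $0$. Every excursion of height $1$ ends in node $2$. The path $2,1,1,2,1$ with levels $0,1,2,1,0$ ends in node $1$. ∎

**Example 1.** For $n=3$ we have $p=2$ and $q=1$. The lowest optimal excursion visits the nodes $1,0,1,0,1,u,u,1,0$ at levels $0,1,2,3,4,3,2,1,0$.

## 4 The upper bound

### 4.1 Definitions

Assume that $\mathcal G_{\mathbb N}$ has no $\infty$-weight path, and fix an excursion. Among all excursions with the same end nodes and at least the same weight, choose $\pi$ by minimizing

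1. the length,
2. then the height $H$,
3. then the number of visits to level $H$.

We have to show that $H\le K(n)$.

Cut $\pi$ at one visit to level $H$. The two *flanks* of $\pi$ are the first part and the second part read backwards, with its shifts negated. Both lead from level $0$ to level $H$. Replacing every arc $(i,s,j)$ of $\mathcal G$ by $(j,-s,i)$ exchanges the flanks and preserves our assumptions, so the flanks play symmetric roles.

For a given flank, let $v_x$ and $h_x$ be its node and level at time $x\in[\![0,T]\!]$. Let $\sigma(k)$ be its last time at level $k$. After $\sigma(k)$, all levels exceed $k$.

**Definition 2 (Loops and packings).** A *loop* is a segment $[i,j]$ of a flank with $1\le i<j$, $v_i=v_j$, and positive *gain* $h_j-h_i$. It is *prime* if it contains no other loop.

A *packing* is a list of prime loops $[i_1,j_1],\dots,[i_r,j_r]$, with gains $\delta_1,\dots,\delta_r$, such that:

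- $j_e\le i_{e+1}$ for all $e<r$;
- any two levels in the same loop differ by at most $n$;
- $h_x\ge\delta_1+\dots+\delta_e$ whenever $x\ge j_e$.

**Definition 3 (Removable number).** A number $z\in\mathbb N$ is *removable* from a flank if the arcs of the flank, counted with multiplicity, can be split into

- a nonempty path with the same end nodes, nonnegative levels, and final level $H-z$, and
- a collection of circuits, each with positive total shift.

Deleting any loops of a packing keeps the levels nonnegative and preserves the first arc. Thus every nonempty sum of gains from a packing is removable.

### 4.2 Deleting and moving loops

**Lemma 2.** *No number is removable from both flanks.*

*Proof.* Suppose that $z$ is, and let $W$ be the total weight of the circuits discarded from the two flanks. If $W\le0$, the two shortened flanks form a shorter excursion with at least the same weight. This contradicts the choice of $\pi$.

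If $W>0$, insert $m$ additional copies of each discarded circuit into its original flank, at a visit to its first node. Both flanks now end at level $H+mz$. Every copy starts at a nonnegative level, so all levels are at least $-N$, where $N$ is the length of $\pi$. Raising the result by $N$ gives paths between two fixed nodes of $\mathcal G_{\mathbb N}$ with weight $\mathrm{weight}(\pi)+mW$. This is an $\infty$-weight path. ∎

The next lemma produces many loops when a flank is confined to few nodes.

**Lemma 3.** *Let $V$ be a set of $a\ge1$ nodes, and let $\max\{1,a-1\}\le k_0\le k^*\le H$. Suppose that, from time $\sigma(k_0)$ on, a flank is in $V$ whenever its level is at most $k^*$. Then there are levels $k_0<\dots<k_m\le k^*$ and a packing $\gamma_1,\dots,\gamma_m$, where $m\ge0$, with the following properties.*

1. *For all $e\in[\![1,m]\!]$ we have $k_e-k_{e-1}\le a$. Moreover $k^*-k_m\le a-1$. In particular,*
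$$k^*-k_0\le(m+1)a-1.$$
2. *The loop $\gamma_e$ lies in a segment, called stage $e$, that starts at $\sigma(k_{e-1})$, ends by $\sigma(k_e)$, and has levels in $[\![k_{e-1},k_e]\!]$. If $k_e-k_{e-1}=a$, this stage visits every node of $V$.*

*Proof.* Given $k_{e-1}$, follow the flank from $\sigma(k_{e-1})$ until the traversed segment first contains a loop or reaches level $k^*$.

If it contains no loop, stop with $m=e-1$. Its first visits to the levels $k_m,\dots,k^*$ are at distinct nodes of $V$, so $k^*-k_m\le a-1$.

Otherwise the segment is stage $e$. Let $k_e$ be its highest level and $\gamma_e$ its shortest loop, which is prime. The first visits to $k_{e-1},\dots,k_e-1$ precede the end of the stage, so they are at distinct nodes of $V$. Hence $k_e-k_{e-1}\le a$, and in case of equality all of $V$ is visited. The stage ends at a level at most $k_e$, and therefore by time $\sigma(k_e)$.

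It remains to check the last condition of a packing. Each gain satisfies $\delta_e\le k_e-k_{e-1}\le a$. From the end of $\gamma_e$ on, all levels are at least

$$k_{e-1}+1\ \ge\ k_0+1+\delta_1+\dots+\delta_{e-1}\ \ge\ \delta_1+\dots+\delta_e .\qquad ∎$$

Taking all nodes for $V$, with $k_0=n-1$ and $k^*=H$, gives the following for $m\ge1$:

$$
H\ge(m+1)n-1\quad\Longrightarrow\quad\text{each flank has a packing with at least } m \text{ loops.}\tag{1}
$$

To obtain a smaller set $V$, we try to move a loop to the other flank. Let $\gamma$ be a loop with gain $p$, and let $b,t\in\mathbb N_0$. A node $v$ *fits* $(b,t)$ if some cyclic rotation of $\gamma$ starting at $v$, traversed from level $0$, has all its levels in $[\![-b,p+t]\!]$.

**Lemma 4.** *Let $\gamma$ be a loop with gain $p$ in a packing of one flank. Let $v$ fit $(b,t)$, where $p+b\le H$. From its time $\sigma(p+b)$ on, the other flank does not visit $v$ at any level $l\le H-1-t$.*

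*Proof.* By symmetry, let $\gamma$ be in the first part of $\pi$. Suppose that the second part visits $v$ at a level $l\in[\![p+b,H-1-t]\!]$ before it drops below $p+b$. Cut $\gamma$ out and insert the fitting rotation at this visit.

The portion of $\pi$ in between is lowered by $p$. It stays nonnegative, by the definition of a packing and the choice of the visit. The inserted circuit starts at level $l-p$ and stays in $[\![l-p-b,l+t]\!]\subseteq[\![0,H-1]\!]$. All other levels are unchanged.

The new excursion has the same length and weight. It has lost a visit to level $H$ and gained none at level $H$ or above. This contradicts the choice of $\pi$. ∎

If a loop never descends, all its nodes fit $(0,0)$. A loop that does descend needs more room, but it also contains more nodes. The following lemma, proven in Appendix A, quantifies this.

**Lemma 5.** *Let $\gamma$ be a loop with gain $p\ge2$ in a packing. There are $b,t,c\in\mathbb N_0$ and a set $U$ of $p+c$ nodes, all fitting $(b,t)$, such that one of the following holds:*

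- *(i) $c=b=t=0$;*
- *(ii) $c=b=t=1$;*
- *(iii) $c\ge2$ and $b+t=p+2c-3+\beta$, for an integer $\beta$ with $0\le\beta\le\min\{c-1,(n-p)/2\}$.*

### 4.3 Bounding the height

We need two classical pigeonhole facts. The first is a form of the argument used to bound minimal solutions of a linear Diophantine equation [12]. For completeness, both are proven in Appendix B.

**Lemma 6.**

1. *Let $x_1,\dots,x_r$ and $y_1,\dots,y_s$ be nonempty lists of positive integers with no common nonempty subset sum, and let $\sum x_i>\sum y_j$. Put $p=\max x_i$. Then $s\le p-1$. If $s=p-1$, all $x_i$ equal $p$.*
2. *Let $p\ge2$, and suppose that no nonempty subset sum of the integers $y_1,\dots,y_{p-1}$ is divisible by $p$. Then the sums $y_{u+1}+\dots+y_{p-1}$, for $u\in[\![0,p-1]\!]$, cover all residues modulo $p$, and every $y_j$ is coprime to $p$.*

The main estimate is the following.

**Lemma 7.** *Suppose that $H>K(n)$. Suppose also that a packing of one flank contains a loop with gain $p\ge2$, while every packing of the other flank has fewer than $p$ loops. Then:*

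- *case (i) of Lemma 5 holds for this loop;*
- *$n=2w$ with $w\ge3$ odd, and $d=B-H$ belongs to $\{0,1\}$;*
- *$p\in\{w-1,w,w+1\}$ and $p\ge3+d$.*

*Proof.* Take $U,b,t,c$ from Lemma 5. Let $V$ be the complement of $U$, and set

$$a=|V|=n-p-c,\qquad k_0=\max\{p+b,a-1\},\qquad k^*=H-1-t.$$

We claim that $k^*-k_0\le pa-1$. This is clear if $k^*<k_0$. Otherwise, Lemma 4 confines the other flank to $V$ as required in Lemma 3, and in particular $a\ge1$. Lemma 3 then gives the claim, because $m\le p-1$.

Write $f(x)=x(n+1-x)$, so that $f(x)\le B$ for all integers $x$. The claim says that $H\le\max\{F_1,F_2\}$, where

$$F_1=f(p)+b+t-pc,\qquad F_2=f(p+1)-(p+1)c+t-1.$$

In case (ii), we have $F_1=p(n-p)+2$ and $F_2\le B-3$.

In case (iii), the inequality $t\le p+3c-4$ gives $F_2\le B-(p-2)(c-1)-3\le B-3$. Moreover,

$$F_1=f(p)-(p-2)(c-1)+\beta-1 .$$

If $p\ge3$, then $\beta\le c-1$ gives $F_1\le f(p)-(p-3)-1=p(n-p)+2$. If $p=2$, then $\beta\le(n-2)/2$ gives $F_1\le 5n/2-4\le(n^2+9)/4$.

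In both cases $n\ge p+c\ge3$, and

$$H\le\max\{\lfloor n^2/4\rfloor+2,\ B-3\}\le K(n),$$

contrary to the hypothesis. So case (i) holds, and

$$H\le\max\{f(p),\,f(p+1)-1\}\le B.\tag{2}$$

Since $H>K(n)$, this forces $n=2w$ with $w\ge3$ odd, and $d\in\{0,1\}$. For such $n$ we have $f(x)=B-(x-w)(x-w-1)$. Thus (2) implies $p\in\{w-1,w,w+1\}$.

If $w\ge5$, then $p\ge4$. If $w=3$, then $d=0$ and (2) implies $p\in\{3,4\}$. ∎

In the remaining case, $p$ and $n-p$ have a common divisor. This allows one more circuit to be extracted, as shown in Appendix C.

**Lemma 8.** *Under the hypotheses of Lemma 7, the other flank has a packing of exactly $p-1$ loops, each with gain at most $n-p$. If $Y'$ is their total gain, then some positive multiple of $p$, not exceeding $Y'+n-p$, is removable from that flank.*

*Proof of Theorem 1(1).* Suppose that $H>K(n)$. On each flank choose a packing with as many loops as possible and, subject to this, with the largest total gain. Let the first have $r$ loops and total gain $X$, and let the second have $s$ loops and total gain $Y$.

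Since $K(n)\ge2n-2$, implication (1) gives $r,s\ge1$. By Lemma 2, the two lists of gains have no common nonempty subset sum. By symmetry, we may assume $X>Y$.

Let $p$ be the largest gain in the first packing. Lemma 6(1) gives $s\le p-1$, so $p\ge2$ and Lemma 7 applies. This is already a contradiction unless $n=2w$ with $w\ge3$ odd.

In that case, Lemma 8 provides a packing $\mathcal P$ of the second flank with $p-1$ loops. Hence $s=p-1$, and the total gain $Y'$ of $\mathcal P$ satisfies $Y'\le Y<X$. By Lemma 6(1), all gains in the first packing equal $p$. Thus $X=rp$, and $p,2p,\dots,X$ are removable from the first flank.

By Lemma 2, the multiple $Z$ of $p$ given by Lemma 8 must satisfy

$$X+p\le Z\le Y'+n-p<X+n-p .$$

It follows that $p=w-1$, and so $w\ge5$. Since $n-p=p+2$, we also get $Z=X+p$ and $Y'\ge X-2$.

No nonempty subset sum of the gains of $\mathcal P$ is divisible by $p$, since it would be removable from both flanks. By Lemma 6(2), these gains are coprime to the even number $p$. They are therefore odd and at most $w$. If $q$ is the largest of them, then

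$$rp\le Y'+2\le(p-1)q+2 .$$

We have $H\ge B-1\ge3n-1$, so $r\ge2$ by (1). This excludes $q=1$. Hence $q\ge3$, and the last display gives $r<q$.

We can now apply Lemmas 7 and 8 with the flanks exchanged and $q$ in place of $p$. As $q$ is odd, they give $q=w$ and $r=w-1$. Thus $X=(w-1)^2$ and $Y'\ge w(w-2)-1$. The $w-2$ gains of $\mathcal P$ are odd and at most $w$, so they all equal $w$.

Consequently $w,2w,\dots,(w-2)w$ are removable from the second flank, and so is $Z=(w-1)w$. However, the second application of Lemma 8 gives a positive multiple of $w$ that is removable from the first flank and is at most $X+w=(w-1)w+1$. This contradicts Lemma 2. ∎

## 5 Consistency of P-time event graphs

### 5.1 Dynamics as precedence constraints

Consider a P-TEG with transitions $t_1,\dots,t_n$ and at most one initial token per place. Let $x_i(k)\in\mathbb R$ be the time of the $k$-th firing of $t_i$. A place from $t_i$ to $t_j$, with $\mu\in\{0,1\}$ tokens and window $[\tau^-,\tau^+]$, imposes

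$$\tau^-\le x_j(k+\mu)-x_i(k)\le\tau^+\qquad\text{for all }k\in\mathbb N.$$

In addition, $x_i(k)\le x_i(k+1)$ for all $i$ and $k$. The net is *consistent under loose initial conditions* if these inequalities have a solution.

*Strict initial conditions* further require, for an initial time $t_0$, that $x_j(1)\ge t_0$ for all $j$. They also require $x_j(1)-t_0$ to lie in the window of every marked place upstream of $t_j$.

The static graph of the net has an arc $(i,s,j)$ of weight $\theta$ for each family of inequalities $x_j(k+s)\ge\theta+x_i(k)$, where the largest $\theta$ is kept. We use two results of [5].

- A countable system of inequalities $x_j\ge\theta_{ji}+x_i$ has a real solution if and only if its graph has no $\infty$-weight path [5, Theorem 2].
- The graph $\mathcal G_{\mathbb N}$ has no $\infty$-weight path if and only if $\Pi(n^2+1)=\Pi(n^2)$ and this matrix has no entry $+\infty$ [5, Lemma 6].

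### 5.2 The number of iterations

**Theorem 2.** *Let $n\ge2$. A P-TEG with $n$ transitions and at most one initial token per place is consistent under loose initial conditions if and only if $\Pi(K(n)+1)=\Pi(K(n))$ and this matrix has no entry $+\infty$.*

*There is such a P-TEG, with all finite time bounds in $\{0,2,3\}$, that is consistent under both loose and strict initial conditions and for which $\Pi(K(n)-1)$ and $\Pi(K(n))$ differ in an off-diagonal entry.*

*Proof.* Necessity follows from Theorem 1(1). For sufficiency, the recursion propagates the equality from $K(n)$ to $n^2$, and the two results above apply.

For the second statement, take the graph from Section 3. Whenever $(i,+1,j)$ or $(j,-1,i)$ is an arc, create one place from $t_i$ to $t_j$ with one token, and choose its window as follows.

- The lower bound is $2$ if $(i,+1,j)$ is an arc, and $0$ otherwise.
- The upper bound is $2-\theta$ if $(j,-1,i)$ is an arc of weight $\theta$, and $+\infty$ otherwise.

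Every window contains $2$. Thus $x_i(k)=t_0+2k$ is a solution under either type of initial conditions.

In the static graph of this net, subtract twice the shift from each weight. This does not change the weight of any excursion. The result is the original graph with some additional arcs of weight $-2$.

In Section 3 we found distinct nodes $i,j$ and a weight $\omega\in\{0,-1\}$ such that

$$\Pi(K(n))_{ji}=\omega,\qquad \Pi(K(n)-1)_{ji}\le\omega-1.\tag{3}$$

An excursion using an additional arc has weight at most $-2$. Hence (3) also holds for the net. ∎

Algorithm 1 of [5], which handles strict initial conditions, compares $\Pi(h)^*$ with $\Pi(h+1)^*$ for $h=0,\dots,n^2$. By Theorem 1, its loop may end at $h=K(n)$. With any smaller limit, it rejects the consistent net of Theorem 2.

### 5.3 Look-ahead

Call $x(1),\dots,x(m)$ *feasible* if these vectors satisfy all inequalities of the loose dynamics that involve no later firing.

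**Theorem 3.** *Consider a P-TEG with $n\ge2$ transitions and at most one initial token per place that is consistent under loose initial conditions. If $x(1),\dots,x(K(n)+1)$ is feasible, then $x(1)$ is the first vector of an infinite solution. For the net of Theorem 2, feasibility of $x(1),\dots,x(K(n))$ does not suffice.*

*Proof.* Let $\xi=x(1)$. By feasibility, every excursion from $i$ to $j$ of height at most $K(n)$ has weight at most $\xi_j-\xi_i$. By Theorem 1, the same is true for all excursions.

Add to $\mathcal G_{\mathbb N}$ an arc of weight $\xi_j-\xi_i$ from $(i,1)$ to $(j,1)$, for all $i,j$. Consider a path between two fixed nodes that uses an added arc. Split it at its first and last visits to nodes of the form $(i,1)$. The middle part has weight at most $\max_{i,j}(\xi_j-\xi_i)$. The outer parts are paths of $\mathcal G_{\mathbb N}$ with finitely many possible end nodes, so their weights are bounded above.

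No $\infty$-weight path is therefore created, and the enlarged system has a solution. After a translation in time, its first vector is $\xi$.

For the last statement, take $i,j,\omega$ from (3). Add the constraint $x_i(1)\ge x_j(1)+1-\omega$ to the finite system for $x(1),\dots,x(K(n))$. By (3), this creates no elementary circuit of positive weight, so the system has a solution. Its first vector violates $x_j(1)\ge x_i(1)+\omega$, which every infinite solution satisfies. ∎

## 6 Conclusions

The quadratic bound of [5] can be lowered by a factor of about four, to $K(n)$, and no further. Our lower bounds concern the number of iterations of Declerck's recursion and the look-ahead. They do not exclude faster consistency tests of a different kind.

Setting all weights to zero gives a statement about counters. Consider a one-counter system with $n\ge2$ states in the sense of [8]: updates belong to $\{-1,0,+1\}$, and there are separate transitions for zero and for positive counter values. Each maximal portion of a run with positive counter, between two configurations with counter $0$, is empty or an excursion based at counter value $1$. By Theorem 1, reachability between such configurations is always witnessed with counter values at most $K(n)+1$.

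Together with [8, Example 2.5], this shows that the worst-case counter value is $n^2/4+O(n)$. The exact value without weights is not determined here, since our extremal graphs use a nonzero weight.

## Appendix A Proof of Lemma 5

Let $g_0=0,g_1,\dots,g_\ell=p$ be the levels of $\gamma$ relative to its start. Call a set of positions a *chain* if its levels are nondecreasing in time and it does not contain both $0$ and $\ell$.

The positions of a chain carry distinct nodes. A repeated node at different levels would contradict primality. A repeated node at the same level would give a circuit of $\mathcal G_{\mathbb N}$. That circuit has nonpositive weight, and deleting it would give a shorter excursion.

The node at position $x$ fits $(b,t)$ provided that

$$
\begin{aligned}
-b&\le g_y-g_x\le p+t &&\text{for } y\ge x,\\
-p-b&\le g_y-g_x\le t &&\text{for } y\le x.
\end{aligned}\tag{4}
$$

It therefore suffices to find a chain of $p+c$ positions satisfying (4).

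Write $\max g=p+\alpha$ and $\min g=-\beta$. By the definition of a packing, $p+\alpha+\beta\le n$. The substitution $g_y\mapsto p-g_{\ell-y}$ preserves chains, exchanges $\alpha$ with $\beta$, and exchanges $b$ with $t$ in (4). The conclusion is symmetric in $b$ and $t$, so we may assume $\alpha\ge\beta$. Then $\beta\le(n-p)/2$.

**Case $\alpha\ge1$.** Put $M=p+\alpha$, $b=M+\beta-1$, and $t=\alpha$. The first visits to the levels $0,\dots,M-1$ satisfy (4). Let $x$ be the first visit to $M$, and let $z$ be the first visit to $M-1$ after $x$.

- If $z\ne\ell$, add $z$ to the chain. It satisfies (4), because all differences $g_y-g_z$ lie in $[\![-b,1]\!]$.
- If $z=\ell$, add $x$ instead. The differences $g_y-g_x$ lie in $[\![-1,0]\!]$ for $y\ge x$ and in $[\![-b-1,0]\!]$ for $y\le x$.

The chain has $M+1$ positions. Thus $c=\alpha+1$ and $b+t=p+2c-3+\beta$, which is case (iii).

**Case $\alpha=\beta=0$.** All differences $g_y-g_x$ now lie in $[\![-p,p]\!]$. Define the *drop* at position $y$ as $\max_{x\le y}g_x-g_y$.

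If all drops are $0$, the first visits to $0,\dots,p-1$ give case (i).

If the largest drop is $1$, every position satisfies (4) with $b=t=1$. Let $z$ have drop $1$ and level $e$. Take the first visits to $0,\dots,e$, the position $z$, and the first visits after $z$ to $e+1,\dots,p-1$. This chain has $p+1$ positions and gives case (ii).

Otherwise, let $z$ be the first position with drop $2$, and put $e=g_{z-1}$. The highest level before $z$ is $e+1$, and $g_z=e-1$. Take the first visits to $0,\dots,e$, the position $z-1$, and the first visits after $z$ to $e,\dots,p-1$. This chain has $p+2$ positions, each with drop at most $1$. They satisfy (4) with $b=p$ and $t=1$, which is case (iii) with $c=2$ and $\beta=0$. ∎

## Appendix B Proof of Lemma 6

(1) Let $X_i$ and $Y_j$ denote the prefix sums, with $X_0=Y_0=0$. For $j\in[\![0,s]\!]$, let $i(j)$ be the least index with $X_{i(j)}>Y_j$. The numbers $X_{i(j)}-Y_j$ lie in $[\![1,p]\!]$. They are distinct, because two equal ones would yield a common nonempty subset sum. Hence $s+1\le p$.

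If $s+1=p$, one of these numbers equals $p$. For the corresponding $j$, we have $x_{i(j)}=p$ and $X_{i(j)-1}=Y_j$. This forces $j=0$ and $x_1=p$. Since the order of the $x_i$ is arbitrary, they all equal $p$.

(2) The $p$ sums are distinct modulo $p$, so they cover all residues. The same holds after exchanging two adjacent terms, which changes only one of the sums. Hence adjacent terms are congruent. The sums are then multiples of a single residue, which must be coprime to $p$. ∎

## Appendix C Proof of Lemma 8

Use the notation of Lemma 7. In case (i) we have $a=n-p\ge2$, $k_0=\max\{p,a-1\}$, and $k^*=H-1$. Either $a=p=w$, or both $a$ and $p$ are even, so $\gcd(a,p)>1$. Since $k_0+pa=\max\{F_1,F_2\}\le B$,

$$k^*-k_0\ge pa-1-d.\tag{5}$$

Apply Lemma 3 to the other flank. Then $(m+1)a\ge pa-1$ and $m\le p-1$, so $m=p-1$. We obtain a packing $\gamma_1,\dots,\gamma_{p-1}$ with gains $\delta_j\le a$ and total gain $Y'$.

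If a nonempty subset sum of these gains is divisible by $p$, we are done. Otherwise, Lemma 6(2) shows that they are coprime to $p$, so $\delta_j\le a-1$ for all $j$. It also shows that the sums $S_u=\delta_{u+1}+\dots+\delta_{p-1}$, for $u\in[\![0,p-1]\!]$, cover all residues modulo $p$.

**A stage that visits all of $V$.** By (5) and Lemma 3(1), at most $d$ stages have $k_j-k_{j-1}<a$. Let $e$ be the first stage with $k_e-k_{e-1}=a$. Then

$$e\le1+d\le p-2,\qquad k_e-k_0\le ea-(e-1),$$

and stage $e$ visits every node of $V$.

**An additional circuit.** Delete $\gamma_{e+1},\dots,\gamma_{p-1}$ from the flank, and call the result $\rho$. It agrees with the flank up to time $\sigma(k_e)$, and no level has been lowered by more than $S_e\le(p-1-e)(a-1)$. From (5),

$$k^*-S_e-k_e\ \ge\ a+p-3-d\ \ge\ a .$$

Consider the last visits of $\rho$ to the $a+1$ levels $k_e,\dots,k_e+a$. They occur from time $\sigma(k_e)$ on, and their original levels were at most $k^*$. Their nodes therefore belong to $V$, and two of them coincide.

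The segment between these two visits is a circuit with shift $\delta\in[\![1,a]\!]$. Delete it, obtaining $\rho'$. After this cut, all levels of $\rho'$ are at least $k_e$.

**Adjusting the residue.** Choose $u$ such that $Z=\delta+S_u$ is divisible by $p$. Then $0<Z\le Y'+a$.

If $u\le e$, delete also $\gamma_{u+1},\dots,\gamma_e$ from $\rho'$ (nothing if $u=e$). Before the cut, the levels stay nonnegative because only loops of a packing have been deleted. After the cut, they are at least $k_e-(\delta_1+\dots+\delta_e)\ge k_0$.

If $u>e$, insert each of $\gamma_{e+1},\dots,\gamma_u$ into stage $e$ of $\rho'$, at a visit to its first node. Such a visit exists because the stage visits all of $V$, and its level is at least $k_0\ge a-1$. The levels of each loop span at most $a$ and its gain is positive, so it never goes more than $a-1$ below its start. Later levels are only raised. The path therefore remains nonnegative.

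In both cases, the discarded arcs form $\gamma_{u+1},\dots,\gamma_{p-1}$ and the additional circuit. Hence $Z$ is removable. ∎
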